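\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{Vibrational Spectrum of a Highly Connected Random Matrix Model, Positive Matrix Pencils, and a Monotone Sum Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feinberg and Riser modelled the small oscillations of a highly connected mechanical system by a square Wishart stiffness matrix $K$ and an independent square Wishart mass matrix $M$, the latter shifted by a positive constant. Using free probability, they found a cubic equation for the large-$N$ resolvent of $M^{-1}K$, and from it the density of eigenvalues. In this paper we give a short, elementary proof of their result. For $s>0$, the trace of the identity $(M+K/s)^{-1}(M+K/s)=1$ is, up to a small error, a monotone equation for one positive number. This equation yields the limit, the correct root of the cubic and self-averaging together, and no random matrix limit theorem is assumed. The support of the density and its behavior at both edges then follow from the two real critical points of a rational function. The proof covers real or complex Wishart factors with independent, centered entries of equal variance and uniformly bounded fourth moments.
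\end{abstract}

\maketitle

\section{Introduction}

\subsection{Small Oscillations and Matrix Pencils}

Near a stable equilibrium, a mechanical system with $N$ degrees of freedom obeys $M\ddot{\bf x}+K{\bf x}=0$, with mass matrix $M>0$ and stiffness matrix $K\ge0$. Its squared frequencies are the zeros of the determinant of the pencil $zM-K$, that is, the eigenvalues of
\begin{equation}
H=M^{-1}K .
\end{equation}
They are real and non-negative, since $H$ is similar to $M^{-1/2}KM^{-1/2}$.

To describe systems in which every coordinate is coupled to every other one, Feinberg and Riser \cite{FR,FR0} drew $K$ and $M$ from independent Wishart ensembles and added a positive constant to $M$. Their main analytical result is the large-$N$ spectrum of $H$. It consists of a cubic equation for the resolvent, an explicit density, its support, and its behavior at the two edges. This is the result we prove here. Their numerical findings on pendula, Airy oscillations and participation ratios are outside our scope.

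\subsection{Earlier Approaches}\label{earlier}

The derivation in \cite{FR} treats $H$ as a product. It starts from the Marchenko--Pastur law \cite{MP} for both matrices, computes the $S$-transforms of $M^{-1}$ and $K$, multiplies them, and transforms back. It therefore rests on asymptotic freeness and on Voiculescu's multiplication theorem \cite{Voiculescu}.

In statistics, $H$ is known as a ridge-regularized $F$-matrix \cite{Li}, and the unshifted case goes back to Wachter \cite{Wachter}. There the usual route has two stages. One finds the spectrum of $M^{-1}$, and then uses it as the population spectrum in Silverstein's theorem on sample covariance matrices \cite{Silverstein}. See \cite{EF,Li} for refinements of this route.

Closer to our approach, the authors of \cite{DJO} regard an unshifted pencil as a single weighted sum of rank-one matrices, to which they apply the limit theorem of Silverstein and Bai \cite{SB}. Bach \cite{Bach} similarly treats a shifted mixture of two covariance matrices by means of known limit theorems. We borrow this view of the pencil.

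Our tools are also classical. They are the removal of one rank-one term and the trace of $A^{-1}A=1$ \cite{MP,SB,Silverstein}. Their most economical use known to us is Yaskov's proof of the Marchenko--Pastur law \cite{Yaskov}, which we follow in part. That proof works at complex $z$, concentrates the resolvent by a separate martingale argument, and selects a root by its imaginary part. Finally, locating the support through the critical points of an inverse function is an idea from \cite{MP,SC}.

What we add is a shorter way through. The positive matrix $M+K/s$, with $s>0$, already determines the resolvent of $H$, so neither factor's spectrum is needed. All quantities in the estimates are real and positive. Moreover, the resulting equation is monotone and can be solved for the \emph{random} trace itself. This removes both the martingale step and the uniqueness argument in the complex plane. The only probabilistic estimate left is the variance of a quadratic form, which we compute.

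\subsection{Plan of the Paper}

In Section \ref{model} we define the model and state the result. In Section \ref{sumrule} we compute the resolvent on the negative axis, and in Section \ref{cubicsec} we deduce the limit law and the cubic. The density and its edges are obtained in Sections \ref{densitysec} and \ref{edgesec}. In Section \ref{compare} we match our formulas with those of \cite{FR}.

\section{The Spectrum of Small Oscillations from a Positive Pencil}

\subsection{The Random Matrix Model and its Spectrum}\label{model}

Let $X_1$ and $X_2$ be real or complex $N\times N$ matrices. We assume that their $2N^2$ entries are independent, and that each entry $\eta$ satisfies
\begin{equation}\label{entries}
\langle\eta\rangle=0,\qquad \langle|\eta|^2\rangle=1,\qquad \langle|\eta|^4\rangle\le\kappa ,
\end{equation}
where $\langle\cdot\rangle$ denotes expectation and $\kappa$ does not depend on $N$. Fix $\mu>0$ and put
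\begin{equation}\label{MK}
K=\frac1N X_1^\dagger X_1,\qquad M=\frac1N X_2^\dagger X_2+\mu .
\end{equation}
The model of \cite{FR} is the complex Gaussian case. It is written there with variances $\sigma_K^2,\sigma_M^2$ and a shift $m_0$. This amounts to taking $\mu=m_0/\sigma_M^2$ and multiplying $H$ by $\omega_0^2=\sigma_K^2/\sigma_M^2$.

We write $\tr=\frac1N\Tr$, and $\nu_N$ for the probability measure with mass $1/N$ at each eigenvalue of $H$.

\begin{theorem}
Assume \eqref{entries} and \eqref{MK}, with $\mu>0$ fixed, and let $N\to\infty$.

(i) There is a probability measure $\nu$ on $[0,\infty)$, depending only on $\mu$, such that $\langle\nu_N\rangle\to\nu$ weakly, and $\nu_N\to\nu$ weakly in probability. For $z\notin[0,\infty)$, the averaged resolvent $\langle\tr(z-H)^{-1}\rangle$ tends to $G(z)=\int d\nu(x)/(z-x)$, and
\begin{equation}\label{cubic}
z(z+1)G^3-\left[(2+\mu)z+\mu z^2\right]G^2+(1+\mu+2\mu z)G-\mu=0 .
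\end{equation}
The root is fixed by $G(-s)=-1/(s+h)$ for $s>0$, where $h=h(s)$ is the unique positive solution of
\begin{equation}\label{Phi}
\Phi(h):=\mu h+\frac{h}{1+h}+\frac{h}{s+h}=1 .
\end{equation}

(ii) The measure $\nu$ has a density $\varrho$, which is positive on $(0,x_1)$ and zero elsewhere. Here
\begin{equation}\label{x1}
x_1=\frac{(t-1)(t+1)^3}{4t},\qquad\text{where $t>1$ is the real solution of}\quad (t-1)(t^2+1)=\frac4\mu .
\end{equation}
Write \eqref{cubic} at $z=x\in(0,x_1)$ as $aG^3+bG^2+cG+d=0$. Put $\chi=b^2-3ac$, $\xi=2b^3-9abc+27a^2d$ and $\delta=\sqrt{\xi^2-4\chi^3}$. Then, with real cube roots,
\begin{equation}\label{rho}
\varrho(x)=\frac{1}{2\sqrt3\,\pi\,x(x+1)}\left(\sqrt[3]{\frac{\xi+\delta}{2}}-\sqrt[3]{\frac{\xi-\delta}{2}}\right).
\end{equation}

(iii) As $x\downarrow0$ and $x\uparrow x_1$, respectively,
\begin{equation}\label{edges}
\varrho(x)\sim\frac1\pi\sqrt{\frac{1+\mu}{x}},\qquad
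\varrho(x)\sim\frac\gamma\pi\sqrt{x_1-x},\qquad\text{with}\quad
\gamma=\frac{\mu^2t^3}{(t+1)^2\sqrt{\mu t^3-1}} .
\end{equation}
\end{theorem}

Besides Helly's selection theorem, Cardano's formula and elementary complex analysis, we use only Stieltjes inversion, in the following form. A finite measure on $\mathbb R$ is determined by its transform $G$. If $G$ extends continuously from the lower half-plane to an open real interval, then on that interval the measure has density $\frac1\pi\Im G(x-i0)$.

\subsection{A Monotone Sum Rule on the Negative Axis}\label{sumrule}

Fix $s>0$. Let $v_1,\dots,v_N$ be the columns of $X_1^\dagger/\sqrt N$, and $v_{N+1},\dots,v_{2N}$ those of $X_2^\dagger/\sqrt N$. Put $s_j=s$ for $j\le N$ and $s_j=1$ for $j>N$. Then
\[
A:=M+\frac Ks=\mu+\sum_{j=1}^{2N}\frac{v_jv_j^\dagger}{s_j}.
\]
Let $R=A^{-1}$, let $R_j$ be the inverse of $A$ with its $j$th rank-one term removed, and set
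\[
h_N=\tr R,\qquad y_j=v_j^\dagger R_jv_j\ge0 .
\]
The matrix $R_j$ is independent of $v_j$, and $0<R_j\le1/\mu$. The Sherman--Morrison formula, which is checked by multiplying by $A$, reads
\begin{equation}\label{SM}
R=R_j-\frac{R_jv_jv_j^\dagger R_j}{s_j+y_j},\qquad\text{whence}\qquad
\frac{v_j^\dagger Rv_j}{s_j}=\frac{y_j}{s_j+y_j}.
\end{equation}
Taking the normalized traces of $1=RA$ and of $(s+H)^{-1}=RM/s=(1-RK/s)/s$, we obtain two exact identities:
\begin{equation}\label{exact}
1=\mu h_N+\frac1N\sum_{j=1}^{2N}\frac{y_j}{s_j+y_j},\qquad\qquad
\tr\frac1{s+H}=\frac1N\sum_{j=1}^{N}\frac1{s+y_j}.
\end{equation}

Write $Y\approx Y'$ if $\langle|Y-Y'|^2\rangle^{1/2}\le C/\sqrt N$, with $C$ depending only on $s,\mu,\kappa$. We claim that
\begin{equation}\label{claim}
y_j\approx\tr R_j\approx h_N\qquad\text{for every }j .
\end{equation}
For the first relation, condition on $B=R_j$ and let $\eta_k$ be the components of $\sqrt N\,v_j$. Then
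\[
N(y_j-\tr B)=\sum_kB_{kk}\left(|\eta_k|^2-1\right)+\sum_{k<l}2\,\Re\!\left(B_{kl}\bar\eta_k\eta_l\right).
\]
By independence and \eqref{entries}, these terms are centered and pairwise uncorrelated. The mean square of their sum is therefore at most $2\kappa\Tr B^2\le2\kappa N/\mu^2$, as required. For the second relation, \eqref{SM} and $R_j^2\le R_j/\mu$ give
\[
0\le\tr R_j-h_N=\frac1N\,\frac{v_j^\dagger R_j^2v_j}{s_j+y_j}\le\frac1{\mu N}.
\]

The summands in \eqref{exact} are Lipschitz functions of $y_j\ge0$. By \eqref{claim} and the triangle inequality in $L^2$, we may replace each $y_j$ by $h_N$:
\[
\Phi(h_N)\approx1,\qquad \tr\frac1{s+H}\approx\frac1{s+h_N}.
\]
Now $\Phi(0)=0$ and $\Phi'\ge\mu$ on $[0,\infty)$. Hence \eqref{Phi} has exactly one positive solution $h(s)$, it satisfies $h(s)\le1/\mu$, and in every realization
\[
|h_N-h(s)|\le\frac{|\Phi(h_N)-1|}{\mu}.
\]
Thus $h_N\approx h(s)$, and
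\begin{equation}\label{limit}
\tr\frac1{s+H}\approx\frac1{s+h(s)} .
\end{equation}
This is all the information about the matrices that we shall need.

\subsection{The Limit Law and the Cubic Equation}\label{cubicsec}

By Helly's theorem, every subsequence of $\langle\nu_N\rangle$ has a vague limit point $\nu$ on $[0,\infty)$. Since $1/(s+x)$ vanishes at infinity, \eqref{limit} gives
\[
\int\frac{d\nu(x)}{s+x}=\frac1{s+h(s)} .
\]
Multiplying by $s$ and letting $s\to\infty$ shows that $\nu$ has mass one, because $h(s)\le1/\mu$. The transform $G$ of $\nu$ is analytic off $[0,\infty)$, so these values determine it, even if only rational $s$ are used. Hence the limit point is unique and $\langle\nu_N\rangle\to\nu$ weakly. In particular, the averaged resolvent converges to $G$.

By \eqref{limit}, every subsequence also has a further subsequence along which $\tr(s+H)^{-1}$ converges almost surely for all rational $s>0$. The same argument, applied to each realization, then shows that $\nu_N\to\nu$ weakly in probability.

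At $z=-s$ we have $G=1/(z-h)$, and \eqref{Phi} divided by $h$ reads $G=\mu-1/[h(h+1)]$. Equating these two expressions gives
\begin{equation}\label{P}
P_z(h):=(h-z)\,q(h)+h(h+1)=0,\qquad\text{where}\quad q(h)=\mu h(h+1)-1 .
\end{equation}
Substituting $h=z-1/G$, we find
\begin{equation}\label{PQ}
G^3P_z(z-1/G)=(G-\mu)(zG-1)\big((z+1)G-1\big)+G^2 ,
\end{equation}
which expands to the left-hand side of \eqref{cubic}. So \eqref{cubic} holds on the negative axis, and by analyticity for all $z\notin[0,\infty)$. This proves (i).

\subsection{The Density of Eigenvalues}\label{densitysec}

Let $z\ne0,-1$. Then $P_z(z)=z(z+1)\neq0$, so by \eqref{PQ} the roots of \eqref{cubic} are the numbers $1/(z-h)$, with $h$ running over the three roots of $P_z$. Since $P_z=1/\mu$ at the zeros of $q$, these $h$ are the solutions of
\[
z=f(h):=h+\frac{h(h+1)}{q(h)} .
\]
Roots collide exactly at the critical points of $f$, and
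\[
f'(h)=1-\frac{2h+1}{q(h)^2}.
\]
At a critical point put $\tau=q(h)$. Then $2h+1=\tau^2$, so $h(h+1)=(\tau^4-1)/4$, and $\tau=q(h)$ becomes
\begin{equation}\label{tau}
(\tau+1)\left[\mu(\tau-1)(\tau^2+1)-4\right]=0 .
\end{equation}
Conversely, each solution of \eqref{tau} gives a critical point $h_c$, with
\begin{equation}\label{critical}
h_c=\frac{\tau^2-1}2,\qquad x_c:=f(h_c)=\frac{(\tau-1)(\tau+1)^3}{4\tau},\qquad f''(h_c)=\frac{2(\mu\tau^3-1)}{\tau^2}.
\end{equation}
The square bracket in \eqref{tau} is strictly increasing on $\mathbb R$. The only real solutions are thus $\tau=-1$ and $\tau=t$, which give $x_c=0$ and $x_c=x_1$. A multiple root of a real cubic is real, so there are no other collisions for real $z$.

We have $f''=-2(1+\mu)<0$ at $\tau=-1$. We have $f''>0$ at $\tau=t$, because $\mu t^3>\mu(t-1)(t^2+1)=4$. As the real variable $x$ tends to either $x_c$, two of the solutions of $f(h)=x$ are therefore
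\begin{equation}\label{local}
h=h_c\pm\sqrt{\frac{2(x-x_c)}{f''(h_c)}}\;\big(1+o(1)\big).
\end{equation}
They are non-real just to the right of $0$ and just to the left of $x_1$. They are real just to the right of $x_1$, since $x_1$ is a strict local minimum value of $f$ on the real line.

Now let $I$ be $(0,x_1)$ or $(x_1,\infty)$. As $f$ has finitely many critical values, the roots of \eqref{cubic} are three distinct analytic functions in a thin strip $\Re z\in I$, $|\Im z|<\epsilon$. In the lower half of this strip, $G$ coincides with one of them. By Stieltjes inversion, $\nu$ has a density on $I$, equal to $1/\pi$ times the imaginary part of that root.

Along $I$, a root can reach or leave the real axis only by colliding with its conjugate, which does not happen. Hence all three roots are real throughout $(x_1,\infty)$, and $\nu$ has no mass there. On $(0,x_1)$, one root is real throughout and the other two are nowhere real.

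There are no atoms at $0$ or $x_1$ either. An atom at $x_c$ would make $G(x_c-i\epsilon)$ of exact order $1/\epsilon$ as $\epsilon\downarrow0$. The first term of \eqref{cubic} would then be of exact order $\epsilon^{-2}$ for $x_c=0$, or $\epsilon^{-3}$ for $x_c=x_1$. All other terms would be smaller by at least one power of $\epsilon$, which is impossible.

Consequently $(0,x_1)$ carries all the mass of $\nu$, and $G(x-i0)$ cannot be the real root there. So on this interval
\begin{equation}\label{Imh}
\pi\varrho(x)=\Im G(x-i0)=\frac{|\Im h|}{|x-h|^2}>0 ,
\end{equation}
where $h$ is either non-real solution of $f(h)=x$.

A real cubic with two non-real roots has $\xi^2>4\chi^3$. By Cardano's formula these two roots are
\[
-\frac{b+e^{\pm2\pi i/3}u_++e^{\mp2\pi i/3}u_-}{3a},\qquad u_\pm=\sqrt[3]{\frac{\xi\pm\delta}2}\in\mathbb R .
\]
Their imaginary parts have modulus $(u_+-u_-)/(2\sqrt3\,a)$, with $a=x(x+1)$. This is \eqref{rho}, and (ii) is proved.

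\subsection{Edge Behavior of the Density}\label{edgesec}

Insert \eqref{critical} and \eqref{local} into \eqref{Imh}. As $x\downarrow0$, both $|\Im h|$ and $|x-h|$ are asymptotic to $\sqrt{x/(1+\mu)}$. As $x\uparrow x_1$,
\[
|\Im h|\sim t\sqrt{\frac{x_1-x}{\mu t^3-1}},\qquad x-h\to\frac{h_c(h_c+1)}{q(h_c)}=\frac{t+1}{\mu t}.
\]
These give \eqref{edges} and complete the proof of the theorem. \qed

\medskip
Restoring units, the density of frequencies per degree of freedom tends to a nonzero constant at low frequency:
\[
\lim_{\omega\downarrow0}\ \frac{2\omega}{\omega_0^2}\,\varrho\!\left(\frac{\omega^2}{\omega_0^2}\right)=\frac{2\sqrt{1+\mu}}{\pi\omega_0}.
\]
This is the behavior emphasized in \cite{FR,FR0}.

\section{Comparison with the Free Probability Solution}\label{compare}

Nothing in this section is needed for the proof. Equation \eqref{cubic} is the rescaled cubic of \cite{FR}. When expanded, our $\xi,\chi,\delta$ are the quantities called $\xi_\Gamma,\chi_\Gamma,\delta_\Gamma$ there. Since $u_+u_-=\chi$, formula \eqref{rho} is their density.

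The endpoint is found in \cite{FR} by expanding the discriminant of \eqref{cubic}, computing the discriminant of its cubic factor, and solving for the real zero of that factor. By Section \ref{densitysec}, our $x_1$ is the only positive zero of the discriminant of \eqref{cubic}, so it is the same number. To express it in radicals, one may solve \eqref{x1}:
\[
3t=1+\sqrt[3]{w+\sqrt{w^2+8}}+\sqrt[3]{w-\sqrt{w^2+8}},\qquad w=10+\frac{54}{\mu}.
\]
Since $t$ decreases with $\mu$, and $x_1=\frac14(1-1/t)(t+1)^3$ increases with $t$, the endpoint decreases with $\mu$. This was observed from a plot in \cite{FR}.

The physical root is described in \cite{FR} by the condition $G\sim1/z$ at infinity. Our $G$ satisfies it, being the transform of a compactly supported probability measure. However, as $z\to\infty$, two roots of $P_z$ tend to the two zeros of $q$, so \emph{two} roots of \eqref{cubic} behave in this way. The positivity of $h$ in \eqref{Phi} distinguishes between them.

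The constant $\gamma$ permits a numerical check. An Airy profile of width $rN^{-2/3}$ can match \eqref{edges} only if $r=\gamma^{-2/3}$. For $\mu=0.1$ we find $t\simeq3.710$ and $\gamma^{-2/3}\simeq19.8$, while the value fitted to simulations in \cite{FR} is $19.7$. This checks the constant and does not prove Airy behavior.

\medskip
{\it Summary.}
For the model \eqref{entries}--\eqref{MK} with any fixed $\mu>0$, the two trace identities \eqref{exact} and one variance estimate reduce the limiting spectrum of $M^{-1}K$ to the monotone equation \eqref{Phi}. The cubic of Feinberg and Riser is this equation in another variable. The two real solutions of \eqref{tau} then give the support of the density and its behavior at both edges.

\end{document}
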